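# Absolute Convergence, Tree by Tree: Nearly Optimal Sequence Lengths for Two-State and Jukes–Cantor Trees Without Very Short Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many sites are needed to recover an individual phylogeny when the method is told nothing about it. We work in the two-state symmetric and Jukes–Cantor models, on binary trees with $n$ leaves and all edge lengths at least $f$. Shape, depth and maximum edge length are unrestricted. To each model tree we attach an explicit number $h$. We give one polynomial-time method that knows no parameter of the model and recovers every such tree from $1/h$ sites, up to factors polynomial in $1/f$ and $\log(n/h)$. The method may abstain, but under every model tree and at every sequence length it is unlikely to return a wrong tree. On each tree, every method with this guarantee needs $1/h$ sites, up to factors of the same kind. If edge lengths are also bounded above by a constant, that many sites are needed even to distinguish the true model from one fully specified rival with comparable edge lengths. The Jukes–Cantor lower bounds use an inequality from a recent computer-assisted preprint. All other proofs are self-contained.

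## 1 Introduction

Molecular sequences are short, so a basic measure of a phylogenetic method is the number of sites it needs. Warnow, Moret and St. John [17] observed that many guarantees of polynomial sequence length assume that the method is given bounds $f$ and $g$ on the shortest and longest edge. They called such convergence *relative*. Their Short Quartet Support procedure makes it *absolute*: the oracle can be removed, and the required length stays polynomial.

This leaves open how long the sequences really have to be. A method tuned to the tree at hand might need far fewer sites than any general-purpose method. One would like to know what each tree requires, and whether a single method can meet that requirement on all trees at once.

Earlier upper bounds are of two kinds. Bounds for arbitrary trees are exponential in a depth parameter, which measures the distance from an edge to the nearest leaves around it [3, 17]. Some of these methods also return reliable partial answers [2, 5]. Bounds of the second kind assume that every edge is shorter than the Kesten–Stigum length $\frac12\log 2$. Then $O(\log n)$ sites suffice for balanced trees [10], and for general trees with discretized lengths [1, 13]. Mihaescu, Hill and Rao [8] treat this regime without knowledge of $f$ and $g$. Roch and Sly [14] obtain the logarithmic bound for maximum likelihood over a known grid of lengths. Lower bounds are known for special families, such as deep trees with long edges [9, 10] and trees on four taxa [7, 15]. Steel, Székely and Mossel [16] asked whether testing a tree is easier than finding it. We know of no earlier bounds that match, up to logarithmic factors, on each tree of arbitrary depth.

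We give such bounds for the two-state symmetric and Jukes–Cantor models with edge lengths at least $f$. They are expressed through a number $h$ that measures the information reaching the weakest edge. Our method, *Pooled Quartet Support (PQS)*, needs $1/h$ sites, up to factors polynomial in $1/f$ and $\log(n/h)$. Up to such factors, no method that avoids wrong answers under all model trees does better on any one of these trees. When $f$ and $g$ are both fixed, as in [17], the lower bound survives even an oracle that narrows the choice to two fully specified models. The lower bounds for four states rely on the preprint [12].

PQS replaces the four leaves of a short quartet by four weighted averages of leaves. Such averages, and their connection with electrical networks, come from Evans, Kenyon, Peres and Schulman [4]. Alternating between ancestral estimation and tree building is due to Mossel [10]. Mossel, Roch and Sly [11] build the averages recursively, with fresh sites at each level, on balanced trees with short edges.

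On a general tree, a clade cannot be recognized while a deep neighbor is still undetectable, and the tree may have linearly many levels. We therefore commit to no clade until the end. We maintain a pool of overlapping candidate averages, many of them useless. We show that the pool can be kept of polynomial size, and that after logarithmically many rounds it contains a nearly optimal average for every clade.

## 2 Basics

### 2.1 Models of evolution.

A *model tree* $(T,\lambda)$ is an unrooted binary tree on the taxa $1,\dots,n$, where $n\ge4$, with positive edge lengths $\lambda(e)$. A site takes one of $q$ states and is uniform at an arbitrary root. Along an edge $e$ the state is kept with probability $e^{-\lambda(e)}$, and is otherwise redrawn uniformly. We observe $k$ independent sites at the leaves.

The case $q=2$ is the Cavender–Farris–Neyman (CFN) model, and $q=4$ is the Jukes–Cantor (JC) model. We write $\mathcal M_f$ for the model trees with all lengths at least $f$, and $\mathcal M_{f,g}$ for those with all lengths in $[f,g]$.

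Divide the states into two equal halves, and let $\sigma_v=\pm1$ record the half seen at the vertex $v$. These spins follow the CFN model, and
$$E[\sigma_u\sigma_v]=\theta(u,v):=e^{-\mathrm{dist}(u,v)}.$$

Throughout, $0<f\le1$, the error probability satisfies $0<\delta\le1/4$, and $\ell=\log(nk/\delta)$. The letters $C$ and $c$ denote positive absolute constants.

### 2.2 The information around an edge.

Deleting an internal vertex $v$ leaves three components, the *clades at $v$*. We call $v$ their *anchor*, and we identify a clade with its set of taxa when convenient. The *root* $r(H)$ of a clade $H$ is its vertex adjacent to $v$. The edge between them is the *stem*, and $\theta_H=\theta(r(H),v)$. A clade with at least two taxa has two *children*, which are clades anchored at its root.

DEFINITION 1. *For $a,b\in[0,1)$ let $\psi(a,b)=(a+b-2ab)/(1-ab)$. For each clade $H$ put $I(H)=\theta_H^2K(H)$, where $K(H)=1$ if $H$ is a single taxon, and $K(H)=\psi(I(H_1),I(H_2))$ if $H$ has children $H_1,H_2$.*

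The number $I(H)$ is the largest squared correlation between a weighted average of the spins of the taxa in $H$ and the spin at the anchor. The recursion is the series–parallel law of [4].

DEFINITION 2. *Let*
$$\Gamma(w,x;y,z;\theta)=\min\left\{wx,\ yz,\ \frac{\min(w,x)\max(y,z)}{\theta},\ \frac{\max(w,x)\min(y,z)}{\theta}\right\}.$$
*For an internal edge $e$, let $H_1,H_2$ be the clades hanging at one end and $H_3,H_4$ those at the other, and write $I_i=I(H_i)$. Define*
$$h=h(T,\lambda)=\min_e\ \Gamma\big(\sqrt{I_1},\sqrt{I_2};\sqrt{I_3},\sqrt{I_4};e^{-\lambda(e)}\big)^2 .$$

### 2.3 Safe methods and rivals.

A method that always outputs the same tree needs no data on that tree. A lower bound for individual trees must therefore ask something of the method under other models.

DEFINITION 3. *A method that returns either a tree or "undecided" is $\delta$-*safe* if, for every model tree and every $k$, it returns a wrong tree with probability at most $\delta$.*

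DEFINITION 4. *A $k$-*rival* of $(T,\lambda)$ is a model tree $(T',\lambda')$ with $T'\ne T$ such that the two distributions of $k$ sites are within total variation distance $1/3$.*

Suppose that a $k$-rival exists. Then no method using $k$ sites is right with probability $3/4$ under both models, even if it is given both in full. In particular, no $\delta$-safe method returns $T$ with probability $3/4$.

## 3 Pooled Quartet Support

DEFINITION 5. *A *signal* is either the spin of one taxon or a *composite* $A=\omega A_1+(1-\omega)A_2$. Here $0<\omega<1$, and the *children* $A_1,A_2$ are signals on disjoint sets of taxa. The *parts* of $A$ are $A$ itself and the parts of its children.*

A signal is stored together with its construction, which need not agree with $T$. In set-theoretic statements a signal stands for its set of taxa. Put
$$\|A\|=(EA^2)^{1/2},\qquad \rho(A,B)=\frac{E[AB]}{\|A\|\,\|B\|}.$$
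From a fresh block of $k'$ sites we obtain estimates $\hat\rho\in[0,1]$ with accuracy $\eta=(C_0\ell/k')^{1/2}$, where $C_0$ is an absolute constant (Lemma 6.1).

DEFINITION 6. *The *test* $(W,X\mid Y,Z)$ on four signals passes if*
$$\rho^-(W,X)\,\rho^-(Y,Z)>\min\{\rho^+(W,Y)\,\rho^+(X,Z),\ \rho^+(W,Z)\,\rho^+(X,Y)\},$$
*where $\rho^+=\hat\rho+\eta$ and $\rho^-=\max(\hat\rho-\eta,0)$.*

This is the four-point condition with confidence bounds. The first phase of PQS uses it to grow a list of signals.

PROCEDURE POOL($\beta$)

- Put $D=\beta^2/16$, $\varepsilon=\beta^{-2}$ and $M=10n\beta^5$. Use blocks of $\lfloor k/(2D\log_2k)\rfloor$ sites. Let $\eta$ be the corresponding accuracy, and put $\gamma=400\beta^3\eta$.
- Start with the list of the $n$ single taxa. If the blocks are nonempty, perform $D$ rounds of the following steps.
  - Estimate all correlations in the list from a fresh block.
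  - *Accept* an ordered pair $(A,B)$ of disjoint signals from the list if the following conditions hold for both $(A,B)$ and $(B,A)$.
    - (A1) $\hat\rho(A,B)\ge\gamma$.
    - (A2) $(P_1,P_2\mid Q_1,Q_2)$ passes for all composite parts $P$ of $A$ and $Q$ of $B$.
    - (A3) If $A$ is composite, then $\min_i\hat\rho(A_i,B)\ge\max\{\gamma,\hat\rho(A_1,B),\hat\rho(A_2,B)\}/(4\beta)$.
    - (A4) If $P$ is a composite child of $A$ and $P'$ is the other child, then $(P_1,P_2\mid P',B)$ passes.
  - Give each member of each accepted pair a *label*. A single taxon is its own label. If $A$ is composite and paired with $B$, its label consists of the least taxon of $A_1$, the least taxon of $A_2$, and the integer $\lfloor\varepsilon^{-1}\log\hat s\rfloor$, where
  $$\hat s=\frac{\hat\rho(A,B)^2\,\hat\rho(A_1,A_2)}{\hat\rho(A_1,B)\,\hat\rho(A_2,B)}.$$
  Here $\hat\rho(A_1,A_2)$ is taken from the round in which $A$ was formed.
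  - For each ordered pair of labels that occurs, retain one accepted pair $(A,B)$. Add to the list the signals $\omega A+(1-\omega)B$ for $\omega=1/M,\dots,(M-1)/M$.

The *pool* is the union of these lists over all powers of two $\beta$ with $8\le\beta\le k$. All blocks are disjoint and come from the first half of the sites. The second half forms one final block, from which we estimate all correlations in the pool. The second phase uses only these final estimates and their accuracy.

DEFINITION 7. *A pair of disjoint sets of taxa $H,H'$ is *refuted* if some test $(W,X\mid Y,Z)$ on signals of the pool passes, where $W\subseteq H$, $Y\subseteq H'$, and $X,Z$ avoid $H\cup H'$.*

PROCEDURE VERIFY($T'$)

- Consider all pairs of disjoint clades of $T'$ that have different anchors and whose union omits some taxon. Accept $T'$ if every such pair is refuted.

PROCEDURE PQS

- Build the pool, and partition the taxa into singletons.
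- While there are at least four classes, merge two that form an unrefuted pair. If there is no such pair, return "undecided".
- Join the last three classes at a vertex. Return the tree recorded by the mergers if VERIFY accepts it, and "undecided" otherwise.

The only inputs are the sequences and $\delta$.

THEOREM 3.1. *Under the CFN and JC models, PQS is $\delta$-safe and uses a number of arithmetic operations polynomial in $n$ and $k$. If $(T,\lambda)\in\mathcal M_f$ and*
$$k\ \ge\ \frac{C\log^8(nk/\delta)}{f^6\,h},\tag{1}$$
*then PQS returns $T$ with probability at least $1-\delta$.*

For a larger constant $C$, condition (1) holds whenever $k\ge Cf^{-6}h^{-1}\log^8(n/(fh\delta))$.

THEOREM 3.2. *Let $(T,\lambda)\in\mathcal M_f$. Put $\Lambda=f^{-4}$ for the CFN model. Put $\Lambda=f^{-6}\log^2(n/h)$ for the JC model, for which the proof uses the result of [12] stated in Section 6.4.*

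1. *There is a $k$-rival for all $k\le c/(\Lambda h)$.*
2. *If $(T,\lambda)\in\mathcal M_{f,g}$, there is a $k$-rival in $\mathcal M_{f/2,2g}$ for all $k\le c\,e^{-8g}/(\Lambda h)$.*
3. *There is a $k$-rival in $\mathcal M_{f/2}$ for all $k\le c/(\Lambda\sqrt h)$.*

Theorem 3.1 and part 1 together determine the sequence length that safe methods need on every tree of $\mathcal M_f$, up to factors polynomial in $1/f$ and $\log(n/(h\delta))$. Both theorems are proved in Section 6.

## 4 Applications

**4.1 Absolute and relative convergence for fixed $f$ and $g$:** Let $\iota=\min_HI(H)$ be the information of the least informative clade. In Section 6.4 we show that on $\mathcal M_{f,g}$,
$$\iota^2\le h\le e^{8g}\iota^2.\tag{2}$$
Every clade has a taxon within $1+\log_2n$ edges of its anchor. Hence $\iota\ge n^{-O(g)}$, and PQS is absolute fast-converging under both models. Theorem 3.1 and Theorem 3.2(2) give the following sharper statement.

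COROLLARY 4.1. *Fix $f,g,\delta$ and let $(T,\lambda)\in\mathcal M_{f,g}$. PQS recovers $T$ with probability $1-\delta$ from $O(\iota^{-2}\log^8n)$ sites. There is a model tree in $\mathcal M_{f/2,2g}$ such that any method that is right with probability $3/4$ under both needs $\Omega(\iota^{-2})$ sites for CFN and, using [12], $\Omega(\iota^{-2}/\log^2n)$ sites for JC.*

In this sense an oracle saves at most a polylogarithmic factor on any tree. The corollary is also a quantitative form of the link between ancestral reconstruction and sequence length studied in [1, 10].

For comparison, let $\Delta$ be the largest diameter of a short quartet, the quantity that governs the bounds of [3, 17]. Using the nearest taxon in each clade shows that $1/h\le e^{2\Delta}$, and the gap can be polynomial. Take a balanced tree whose edges all have length $\lambda>\frac12\log2$, and let $\theta=e^{-\lambda}$. Clades of height $d$ satisfy $1/K_{d+1}=1/(2\theta^2K_d)+1/2$, so $K_d=\Theta((2\theta^2)^d)$ and $1/h=\Theta(e^{2\Delta}/n^2)$.

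**4.2 True Tree Selection:** This is the problem, posed in [17], of finding $T$ in a list of trees. The proof of Theorem 3.1 gives the following.

COROLLARY 4.2. *Under the CFN or JC model, with probability at least $1-\delta$, VERIFY rejects every tree other than $T$. If $(T,\lambda)\in\mathcal M_f$ and (1) holds, then on the same event it accepts $T$.*

The list may thus have any size, and it may have been computed from the same sequences. By Theorem 3.2(1), a suitable list of two trees already needs nearly as many sites.

**4.3 Long edges:** When edges may be arbitrarily long, a promised lower bound on their lengths can help. By Theorem 3.2(3), the promise that the model lies in $\mathcal M_{f/2}$ reduces the requirement at most to about its square root.

This saving does occur. Take the tree $12|34$, with length $L\ge1$ on the edges to taxa $1$ and $2$ and length $1$ elsewhere. Then $h=e^{-4L}$. Consider the ratio
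$$\frac{\theta(1,3)\,\theta(2,4)}{\theta(1,4)\,\theta(2,3)}.$$
It equals $1$ here, and it lies outside $(1/e,e)$ for every model tree in $\mathcal M_{1/2}$ with another topology. All four correlations equal $e^{-L-2}$. So $O(e^{2L})=O(h^{-1/2})$ sites confine the ratio to that interval with constant confidence, which under the promise certifies the tree.

## 5 Conclusions

For CFN and JC trees with edge lengths bounded below, one explicit quantity gives the sequence length that safe methods require, up to logarithmic factors. One method attains it without knowing any parameter.

Several limitations remain. Our logarithmic factor is large, so the bounds of [1, 8] are better where they apply. The running time is a polynomial of high degree. The powers of $f$ in our two bounds differ, so trees with very short edges are not settled. We have not treated the General Markov model. Finally, the question about maximum likelihood in [17] now has a sharper form: does it recover every tree of $\mathcal M_f$ from about $1/h$ sites?

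## 6 Proofs

**6.1 Estimates and tests:** We begin with three facts about $\psi$.

First, $\psi$ is symmetric, $\psi(a,0)=a$, and $\partial_a\psi=((1-b)/(1-ab))^2$. Hence $\psi$ is increasing and $1$-Lipschitz in each variable, and $\max(a,b)\le\psi(a,b)\le a+b$.

Second, $\psi/(1-\psi)=a/(1-a)+b/(1-b)$ and $1-\psi=(1-a)(1-b)/(1-ab)$. These give
$$\frac{a+b}{1+a+b}\le\psi(a,b)\le a+b-ab.\tag{3}$$

Third, for $0\le s\le1$,
$$\psi(sa,sb)-s\psi(a,b)=\frac{s(1-s)ab\,[(1-a)(1-sb)+(1-b)(1-sa)]}{(1-ab)(1-s^2ab)}\ge0.\tag{4}$$

The stem of a clade with children $H_1,H_2$ is an internal edge, so $I(H_1)I(H_2)\ge h$. Therefore
$$K(H)\ge\sqrt h\quad\text{for every clade }H.\tag{5}$$

The *strength* of a signal $A$ at a vertex $v$ is $\alpha(A,v)=E[A\sigma_v]/\|A\|$. If $u$ lies on all paths from $A$ to $v$, then $\alpha(A,v)=\alpha(A,u)\theta(u,v)$. If $v$ lies on all paths from $A$ to $B$, then $\rho(A,B)=\alpha(A,v)\alpha(B,v)$. A signal is a convex combination of positively correlated spins, so $n^{-1/2}\le\|A\|\le1$.

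Suppose the children of $A$ lie in different clades at $v$ and have strengths $a_1,a_2$ there. Their correlation is $a_1a_2$, and least squares in two variables gives
$$\alpha(A,v)^2\le\psi(a_1^2,a_2^2),\quad\text{with equality when}\quad\frac{\omega\|A_1\|}{(1-\omega)\|A_2\|}=\frac{a_1(1-a_2^2)}{a_2(1-a_1^2)}.\tag{6}$$

LEMMA 6.1. *The pool always has size $(nk)^{O(1)}$. For a suitable $C_0$, the estimates can be computed so that, with probability at least $1-\delta$, each is within its accuracy $\eta$ of the true correlation.*

*Proof.* The estimates that enter $\hat s$ lie in $[\eta,1]$, and $\eta\ge k^{-1/2}$. So there are $O(n^2\beta^2\log k)$ labels, which bounds the size of the pool.

Any four taxa, distinct or not, can be paired by two edge-disjoint paths. The expected product of their spins is the product of the two corresponding correlations. It is therefore at most the sum of such products over all three pairings. Since signals have nonnegative coefficients, $EA^4\le3\|A\|^4$, and so $\mathrm{Var}(AB)\le3\|A\|^2\|B\|^2$.

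Each block is independent of the list on which it is used. If $\eta\ge1$, any estimate in $[0,1]$ will do. Otherwise cut the block into $\Theta(\ell)$ groups, and estimate $E[AB]$ by the median of the group means. By the inequalities of Chebyshev and Hoeffding, with probability $1-\delta/k$ all these estimates, including those with $A=B$, have error at most $\eta\|A\|\|B\|/4$. Forming correlations and clipping them to $[0,1]$ gives error at most $\eta$. There are at most $k$ blocks. ∎

Until the end of Section 6.3 we assume that all estimates are accurate. The arguments are then deterministic.

LEMMA 6.2.

1. *If $(W,X\mid Y,Z)$ passes, then no edge separates $W\cup Y$ from $X\cup Z$, and no edge separates $W\cup Z$ from $X\cup Y$.*
2. *Let $(T,\lambda)\in\mathcal M_f$, and let $v\ne v'$ be internal vertices. Suppose $W,X$ lie one in each of the two clades at $v$ that avoid $v'$, with strengths $w,x$ at $v$. Suppose $Y,Z$ lie likewise at $v'$, with strengths $y,z$ at $v'$. If $\Gamma(w,x;y,z;\theta(v,v'))\ge10\eta/f$, then the test passes.*

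*Proof.* Suppose an edge separates $W\cup Y$ from $X\cup Z$. Then
$$\rho(W,X)\rho(Y,Z)=\rho(W,Z)\rho(X,Y)\le\rho(W,Y)\rho(X,Z).$$
For single taxa this is the four-point condition, and the general case follows by summing with nonnegative coefficients. So the test cannot pass. The other case is symmetric.

For part 2, assume $w\le x$ and $y\le z$, and write $\theta=\theta(v,v')$ and $\varphi=f/10$. The hypothesis gives $\eta\le\varphi\min(wx,yz)$ and $\theta\eta\le\varphi\min(wz,xy)$. The left side of the test is at least $wxyz(1-2\varphi)^2$. The right side is at most
$$(\theta wz+2\eta)(\theta xy+2\eta)\le wxyz(\theta^2+4\varphi+4\varphi^2).$$
The test passes because $\theta^2\le e^{-2f}<1-8\varphi$. ∎

**6.2 The pool:** We first show that acceptance certifies the relative position of two signals.

DEFINITION 8. *A composite signal $A$ *faces* a set of taxa $X$ if $A_1$, $A_2$ and $X$ lie in three different clades at some vertex. That vertex is the *fork* of $A$ toward $X$. A single taxon faces every set that omits it, and is its own fork.*

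LEMMA 6.3. *If $(A,B)$ is accepted, then $\rho(A,B)\ge0.99\gamma$, and $A$ and $B$ face each other. If $A$ is composite with fork $u$ toward $B$, then*
$$\alpha(A_i,u)^2\ge\frac{\gamma}{6\beta}\quad(i=1,2),\qquad|\log\hat s-\log\alpha(A,u)^2|\le\frac\varepsilon2.$$
*The same holds for $B$.*

*Proof.* The first claim follows from (A1). By induction on the rounds, the lemma holds for the two children of every composite signal in the list.

Write $[A]$ for the smallest subtree of $T$ that contains the taxa of $A$. Signals that face each other have disjoint subtrees. So for a composite $P$ in the list, $[P]$ consists of $[P_1]$, $[P_2]$ and a path joining them, which we call the *bridge* of $P$.

Suppose that $[A]$ meets $[B]$. Choose parts $P$ of $A$ and $Q$ of $B$ whose subtrees meet, with as few taxa in total as possible. Both are composite, because a leaf of $T$ outside a signal is also outside its subtree. By minimality, a common vertex is interior to both bridges. It has degree three, so the bridges share an edge. This edge separates $P_1$ from $P_2$ and $Q_1$ from $Q_2$. That contradicts (A2) and Lemma 6.2(1). Hence $[A]$ and $[B]$ are disjoint.

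Let $A$ be composite, and let $v$ be the vertex of $[A]$ nearest to $[B]$. One edge at $v$ is outside $[A]$, so $v$ is not a leaf of $T$. If $v$ is interior to the bridge of $A$, then $A$ faces $B$.

Otherwise $v\in[P]$ for a composite child $P$ of $A$. Let $u'$ be the fork of $P$ toward the other child $P'$. All three edges at $u'$ belong to $[A]$, so $v\neq u'$. Thus $v$ lies in the clade at $u'$ that contains $P_1$, say, and so does $B$. The stem of that clade separates $P_1\cup B$ from $P_2\cup P'$, which contradicts (A4). So $A$ faces $B$, and by symmetry $B$ faces $A$.

Now put $a_i=\alpha(A_i,u)$ and $z=\alpha(B,u)$. Then
$$\rho(A_1,A_2)=a_1a_2,\qquad\rho(A_i,B)=a_iz,\qquad\rho(A,B)=\alpha(A,u)z.\tag{7}$$
So the formula for $\hat s$, evaluated at the true correlations, equals $\alpha(A,u)^2$. Each estimate in that formula is at least $\gamma/(4\beta)=100\eta/\varepsilon$. Each true value is therefore within a factor $1\pm\varepsilon/100$ of its estimate, which proves the claim about $\hat s$.

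Finally, (A3) shows that $a_1$ and $a_2$ differ by a factor of at most $5\beta$. Together with $a_1a_2\ge0.99\gamma$, this gives $a_i^2\ge\gamma/(6\beta)$. ∎

For the rest of this subsection, assume that $(T,\lambda)\in\mathcal M_f$ and that (1) holds. Consider the run of POOL in which $\beta$ is the least power of two with $\beta^2\ge16\ell/f$. Then $8\le\beta\le k$, $\beta^2\le64\ell/f$ and $\eta^2\le C_0\beta^2\ell^2/k$. For $C$ large enough in (1), we have
$$D\ge\frac\ell f,\qquad\frac{\gamma}{6\beta}\ge\frac{10\eta}f,\qquad2\gamma\le\varepsilon\sqrt h.\tag{8}$$
Indeed, the last inequality follows from $kh\ge800^2C_0\beta^{12}\ell^2$.

DEFINITION 9. *A signal $A$ of the list is *good* for a clade $H$ if $A\subseteq H$ and $A$ faces the complement of $H$. If $A$ is composite, we also require that the strengths of its children at the fork differ by a factor of at most $2\beta$.*

Every taxon of $H$ is good for $H$. A signal that is good for a child of $H$ is good for $H$.

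LEMMA 6.4. *Let $A$ and $B$ be good for the children $H_1$ and $H_2$ of a clade. If $\rho(A,B)\ge2\gamma$, then $(A,B)$ is accepted.*

*Proof.* We claim that every composite part $P$ of $A$ faces the complement of $H_1$, and that at this fork $u_P$ both children of $P$ have squared strength at least $\gamma/(6\beta)$.

For $P=A$, this follows from goodness and $\rho(A_1,A_2)\ge0.99\gamma$. Suppose it holds for a part $R$ with children $P,P'$, where $P$ is composite. By Lemma 6.3, $P$ faces $P'$ at a vertex of $[P]$. From that vertex, both $P'$ and the complement of $H_1$ are reached through $u_R$. So that vertex is $u_P$, and Lemma 6.3 gives the bound on the strengths. The same claim holds for $B$ and $H_2$.

We now check the four conditions. Condition (A1) is clear.

For (A2), apply Lemma 6.2(2) at $u_P$ and $u_Q$. Any product of two of the four strengths is at least $\gamma/(6\beta)$, which suffices by (8).

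For (A3), inequality (6) and goodness give $\alpha(A,u_A)\le3\beta\,\alpha(A_i,u_A)$. By (7),
$$\rho(A_i,B)\ge\frac{2\gamma}{3\beta}\quad(i=1,2).\tag{9}$$
These two correlations differ by a factor of at most $2\beta$, and they are estimated to within one percent. So (A3) holds.

For (A4), let $w\le x$ be the strengths of the children of $P$ at $u_P$. Let $y$ and $z$ be the strengths of $P'$ and $B$ at $u_A$. The products $wx$, $wy$ and $xy$ are at least $\gamma/(6\beta)$. So is $yz=\rho(P',B)$, by (9). So is $xz$, because (6) gives
$$xz\ge\alpha(P,u_P)z/\sqrt2\ge\rho(P,B)/\sqrt2.$$
Hence $\Gamma\ge\gamma/(6\beta)$, and Lemma 6.2(2) applies at $u_P$ and $u_A$. ∎

LEMMA 6.5. *For every clade $H$, the pool contains a signal in $H$ whose squared strength at the anchor is at least $I(H)/2$.*

*Proof.* Let $J_t(H)$ be the largest squared strength at $r(H)$ of a signal that is good for $H$ after $t$ rounds. Let $H$ have children $H_1,H_2$, and put $j_i=\theta_{H_i}^2J_t(H_i)$. We first show that
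$$J_{t+1}(H)\ge(1-3\varepsilon)\,\psi(j_1,j_2)-2\gamma.\tag{10}$$

Assume $j_1\le j_2$. We always have $J_{t+1}(H)\ge j_2\ge\psi(j_1,j_2)-j_1$. This gives (10) if $j_1<2\gamma$ or $j_1<\varepsilon j_2$.

Otherwise let $A$ and $B$ attain $J_t(H_1)$ and $J_t(H_2)$. Then $\rho(A,B)=\sqrt{j_1j_2}\ge2\gamma$, so the pair is accepted. Let $(A',B')$ be the retained pair with the same labels.

If $A$ is a single taxon, then $A'=A$. If not, the labels provide a taxon common to $A_1$ and $A_1'$, one common to $A_2$ and $A_2'$, and one common to $B$ and $B'$. By Lemma 6.3, the median $u$ of these three taxa is the fork of $A$ toward $B$ and also the fork of $A'$ toward $B'$. So $A'$ lies in the same two clades at $u$ as $A$ does. The third clade at $u$ contains the complement of $H_1$, and hence $A'\subseteq H_1$.

The labels and Lemma 6.3 also show that $\alpha(A',u)^2$ is within a factor $e^{2\varepsilon}$ of $\alpha(A,u)^2$. The same reasoning applies to $B'$. Thus $A'\subseteq H_1$ and $B'\subseteq H_2$, and their squared strengths at $r(H)$ are within a factor $e^{2\varepsilon}$ of $j_1$ and $j_2$. The strengths themselves differ by a factor of at most $\beta e^{2\varepsilon}\le2\beta$. So every signal formed from $(A',B')$ is good for $H$.

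Both strengths are at most $e^{-f}$, and $1-e^{-2f}\ge\beta^{-2}$. The optimal weight in (6) therefore satisfies $\min(\omega,1-\omega)\ge1/(3\beta^3\sqrt n)$. Rounding it to a multiple of $1/M$ changes each of the two weights by a relative amount of at most $\varepsilon/6$. All covariances are nonnegative, so the squared strength falls by a factor of at most $e^{\varepsilon}$. Using (4),
$$J_{t+1}(H)\ge e^{-\varepsilon}\psi(e^{-2\varepsilon}j_1,e^{-2\varepsilon}j_2)\ge e^{-3\varepsilon}\psi(j_1,j_2).$$
This proves (10).

Next, writing $|H|$ for the number of taxa in $H$, we show for all clades and all $t\le D$ that
$$J_t(H)\ge(1-4\varepsilon t)K(H)-|H|e^{-2ft}.\tag{11}$$
This is trivial for $t=0$ and for single taxa. Assume it for $t$, and put $s=1-4\varepsilon t$. Then $j_i\ge sI(H_i)-|H_i|e^{-2f(t+1)}$. Monotonicity, the Lipschitz property and (4) give
$$\psi(j_1,j_2)\ge sK(H)-|H|e^{-2f(t+1)}.$$
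By (5) and (8), $2\gamma\le\varepsilon K(H)$. Now (10) gives (11) for $t+1$.

At $t=D$ we have $4\varepsilon D=1/4$. Condition (1) implies $h\ge1/k$, so $ne^{-2fD}\le ne^{-2\ell}\le h/4\le K(H)/4$. Therefore $J_D(H)\ge K(H)/2$. ∎

**6.3 Selecting the tree:** The number $h$ involves only clades around a single edge. The next lemma shows that it also controls clades that are far apart.

LEMMA 6.6. *Assume that $(T,\lambda)\in\mathcal M_f$ and that (1) holds. Let $H,H'$ be disjoint clades of $T$ that have different anchors and whose union omits some taxon. Then the pair $H,H'$ is refuted.*

*Proof.* Let $v_1,\dots,v_m$, with $m\ge2$, be the path from the anchor of $H$ to the anchor of $H'$. The hypotheses imply that neither clade contains a vertex of this path. Let $G_l$ be the remaining clade that hangs from $v_l$. Put
$$w=\sqrt{I(H)},\quad y=\sqrt{I(H')},\quad z_l=\sqrt{I(G_l)},\quad\theta_{ab}=\theta(v_a,v_b),\quad\mu=\sqrt h.$$
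Definition 2, applied to the first and last edges of the path, gives $wz_1\ge\mu$ and $yz_m\ge\mu$.

Choose $i\le m-1$ to maximize $z_i\theta_{1i}$, and $j\ge2$ to maximize $z_j\theta_{jm}$. If $i>j$, these choices would give both $z_i\theta_{ij}\ge z_j$ and $z_j\theta_{ij}\ge z_i$, which is impossible. So $i\le j$. With $b=\max(w,z_1)$ and $b'=\max(y,z_m)$, we obtain
$$\frac{b\,y\,\theta_{jm}}{\theta_{1j}}\cdot\frac{b'\,w\,\theta_{1i}}{\theta_{im}}=\frac{(bw)(b'y)}{\theta_{ij}^2}\ge\mu^2.$$
Reversing the path exchanges the two factors on the left, so we may assume that the first is at least $\mu$. Put $y'=y\theta_{jm}$. We claim that
$$\Gamma(w,z_1;y',z_j;\theta_{1j})\ge\mu\sqrt{f/3}.\tag{12}$$

For the first two terms of $\Gamma$, we have $wz_1\ge\mu$, and $y'z_j\ge yz_m\ge\mu$ by the choice of $j$.

For the fourth term, $by'\ge\theta_{1j}\mu$ by our assumption. Definition 2 at the edge $v_1v_2$ gives $bz_2\ge\theta_{12}\mu$, and the choice of $j$ gives $z_j\ge\theta_{2j}z_2$. Hence $bz_j\ge\theta_{1j}\mu$ as well.

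For the third term, let $\tau^2$ be the larger value of $I$ among the two clades at $v_2$ that avoid $v_1$. Definition 2 gives $\min(w,z_1)\,\tau\ge\theta_{12}\mu$. Since $\psi(a,b)\le a+b$,
$$\tau^2\le y^2\theta_{2m}^2+\sum_{l=2}^mz_l^2\theta_{2l}^2.$$
The choice of $j$ says that $\theta_{2j}z_l\le\theta_{2l}z_j$ for all $l\ge2$. Also $\sum_{l\ge2}\theta_{2l}^4\le(1-e^{-4f})^{-1}\le2/f$. Therefore
$$\theta_{2j}^2\tau^2\le y'^2+z_j^2\sum_{l=2}^m\theta_{2l}^4\le\frac3f\max(y',z_j)^2.$$
It follows that $\min(w,z_1)\max(y',z_j)\ge\theta_{1j}\mu\sqrt{f/3}$, which completes the proof of (12).

By Lemma 6.5, take signals $W\subseteq H$, $X\subseteq G_1$, $Y\subseteq H'$ and $Z\subseteq G_j$. The function $\Gamma$ is nondecreasing and homogeneous of degree two in the strengths. So its value for these signals at $v_1$ and $v_j$ is at least $\sqrt{fh/12}$. The final block has accuracy $\eta\le(2C_0\ell/k)^{1/2}$, and (1) gives $10\eta/f\le\sqrt{fh/12}$. By Lemma 6.2(2), the test passes. ∎

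*Proof of Theorem 3.1 and Corollary 4.2.* The running time follows from the size of the pool.

Two clades of $T$ with the same anchor are never refuted, by Lemma 6.2(1). This holds for every model tree and every $k$.

Suppose that VERIFY accepts $T'$. Starting from singletons, we maintain a partition of the taxa into clades that are identical in $T$ and $T'$. While there are at least four classes, two of them have the same anchor in $T$. They are unrefuted, so they have the same anchor in $T'$, and we merge them. When three classes remain, we have shown that $T'=T$. Hence VERIFY rejects all wrong trees, and PQS is $\delta$-safe.

Now assume that $(T,\lambda)\in\mathcal M_f$ and that (1) holds. By Lemma 6.6 and induction, every merger made by PQS joins two clades of $T$ with a common anchor, and such a pair is always available. So PQS builds $T$. By Lemma 6.6 again, VERIFY accepts it. ∎

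**6.4 Rivals:** Identify the states with the group $\mathbb Z_2$ or $\mathbb Z_2\times\mathbb Z_2$, whose characters take the values $\pm1$. For a clade $H$ and a character $\chi$, let $m_H^\chi$ be the conditional expectation of $\chi$ of the state at $r(H)$, given the states at the taxa of $H$. For $\chi\ne1$ put
$$\xi(H)=E(m_H^\chi)^2\le1.$$
By symmetry this does not depend on $\chi$. It measures the information available to arbitrary estimators, and we must compare it with $K(H)$.

For JC we use the proposition "Closure and moment saving" in Section 3 of [12], whose proof is computer-assisted. It concerns observations of a uniform four-valued state, with posterior vector $p$. It provides a class of such observations with three properties:

- The class contains the observation that reveals the state.
- It is closed under passage through a JC edge of any length, and under combining two conditionally independent observations.
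- On this class, $E[4\sum_ap_a^2-1]$ is subadditive under such combination.

For a clade $H$ this expectation is $3\xi(H)$, and passage through the stem multiplies it by $\theta_H^2$. Hence
$$\xi(H)\le\theta_{H_1}^2\xi(H_1)+\theta_{H_2}^2\xi(H_2).\tag{13}$$
This is our only use of [12].

LEMMA 6.7. *Let $(T,\lambda)\in\mathcal M_f$. Every clade satisfies $\xi(H)\le\kappa K(H)$, where $\kappa=2$ for CFN and $\kappa=4f^{-1}\log(n/h)$ for JC.*

*Proof.* Single taxa have $\xi=K=1$. For other clades write $x_i=\theta_{H_i}^2\xi(H_i)$ and $I_i=I(H_i)$.

The CFN bound is essentially contained in [4, 6], and we include an induction for completeness. Let $m_1,m_2$ be the posterior means of $\sigma_{r(H)}$ given the two children separately. With respect to the product of their marginal laws, the data in the two children have joint density $1+m_1m_2$. The combined posterior mean is $(m_1+m_2)/(1+m_1m_2)$. Averaging over the signs of $m_1,m_2$ under the product law, and using (3), gives
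$$\xi(H)=E\,\psi(m_1^2,m_2^2)\le x_1+x_2-x_1x_2.$$
If some $I_i\ge1/2$, then $2K(H)\ge1\ge\xi(H)$. Otherwise $x_i\le2I_i<1$ by induction, so $\xi(H)\le2(I_1+I_2-2I_1I_2)\le2K(H)$.

For JC we show that
$$K(H)\ge\frac{\xi(H)}{t+1}-|H|e^{-2ft}$$
for every integer $t\ge0$. This is trivial for $t=0$. Assume it for $t$, and put $s=1/(t+1)$. The Lipschitz property gives $K(H)\ge\psi(sx_1,sx_2)-|H|e^{-2f(t+1)}$. By (3) and (13),
$$\psi(sx_1,sx_2)\ge\frac{s\xi(H)}{1+s\xi(H)}\ge\frac{\xi(H)}{t+2},$$
which completes the induction. Now take $t=\lceil\log(n/h)/(2f)\rceil$. Then $|H|e^{-2ft}\le h\le K(H)$ by (5), so $\xi(H)\le2(t+1)K(H)\le\kappa K(H)$. ∎

Fix an internal edge $vv'$ of length $\lambda_0$, and put $\theta=e^{-\lambda_0}$. Let $H_1,H_2$ hang at $v$ and $H_3,H_4$ at $v'$, with stem lengths $\lambda_1,\dots,\lambda_4$. Write $I_i=I(H_i)$.

The *move* $(\zeta,\nu)$ detaches $H_1$ and suppresses $v$. It then reattaches $H_1$, by a stem of length $\nu$, to the point on the stem of $H_3$ at distance $\zeta$ from $v'$. The new tree has the split $H_1\cup H_3\mid H_2\cup H_4$, so it differs from $T$. For now we allow edges of length zero. Let $P$ and $P'$ be the laws of one site before and after the move, and let $\mathcal D=\sum(P'-P)^2/P$ be their chi-square divergence.

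LEMMA 6.8. *Let $(T,\lambda)\in\mathcal M_f$.*

- *(a) The move $(0,\lambda_1+\lambda_0)$ has $\mathcal D\le C\Lambda I_1I_2$.*
- *(b) The move $(f/2,\lambda_1+\lambda_0-f/2)$ has $\mathcal D\le C\Lambda I_1(I_2+I_3)$.*
- *(c) If $\lambda_1\ge\lambda_0$, the move $(0,\lambda_1-\lambda_0)$ has $\mathcal D\le C\Lambda\,\theta^{-2}I_1\max(I_3,I_4)$.*

*Proof.* The marginal laws of the four clades are the same under $P$ and $P'$. Let $P_0$ be their product. Given the state $a$ at $r(H_i)$, the data in $H_i$ have density $\sum_\chi\chi(a)m_{H_i}^\chi$ with respect to their marginal law. Hence
$$P/P_0=\sum_{\chi_1\chi_2\chi_3\chi_4=1}\pi(\chi_1,\dots,\chi_4)\prod_im_{H_i}^{\chi_i}.$$
Here $\pi$ is the product of $e^{-\lambda(e)}$ over those of the five connecting edges for which the characters on one side have a nontrivial product. The same formula holds for $P'$, with the new connecting edges.

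Translating all states of $H_i$ by a group element $a$ preserves their law and multiplies $m_{H_i}^\chi$ by $\chi(a)$. So the terms of the sum are orthogonal under $P_0$.

If the state is redrawn on all four stems, the four clades are independent. Therefore $P/P_0\ge(1-e^{-f})^4\ge(f/2)^4$.

Put $s_i^2=\theta_{H_i}^2\xi(H_i)$, so that $s_i^2\le\min(1,\kappa I_i)$ by Lemma 6.7. For each of the at most $64$ terms, let $S=\{i:\chi_i\ne1\}$. Let $N$ and $N'$ be the $L^2(P_0)$ norms of that term for the two models. The coefficients are nonnegative, so
$$\mathcal D\le16f^{-4}\sum(N'-N)^2.$$
With $[\cdot]$ denoting an indicator,
$$N=\theta^{[\chi_1\ne\chi_2]}\prod_{i\in S}s_i,\qquad N'=e^{-\zeta[\chi_1\ne\chi_3]}\prod_{i\in S}s_i',$$
where $(s'_1,s'_2,s'_3,s'_4)=(e^{\lambda_1-\nu}s_1,\ \theta s_2,\ e^\zeta s_3,\ s_4)$.

The joint law of $H_2,H_3,H_4$ is unchanged by the move, so $N'=N$ when $1\notin S$. No term has $|S|=1$.

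In (a) and (b), $s_1'=\theta e^\zeta s_1$ and $e^{2\zeta}\le3$. There are three cases.

- If $S\supseteq\{1,2\}$, then $N,N'\le3s_1s_2$.
- If $S=\{1,4\}$, then $N'=N$.
- If $S=\{1,3\}$ or $S=\{1,3,4\}$, then $N,N'\le3s_1s_3$, and $N'=N$ when $\zeta=0$.

In (c), $s_1'=s_1/\theta$. If $S=\{1,2\}$, then $N'=N$. Any other $S$ containing $1$ also contains $3$ or $4$, and then $N,N'\le s_1\max(s_3,s_4)/\theta$.

The three bounds follow, since $\kappa^2f^{-4}\le16\Lambda$. ∎

*Proof of Theorem 3.2 and of (2).* Relative entropy is at most $\mathcal D$ and is additive over sites. By Pinsker's inequality, a move gives total variation distance at most $1/3$ whenever $k\mathcal D\le2/9$. By continuity, lengths equal to zero can be made positive at the cost of doubling the bound on $\mathcal D$. It remains to choose the moves.

*Part 1.* Take an edge that attains $h$. After relabeling, either $h=I_1I_2$ or $h=\theta^{-2}I_1\max(I_3,I_4)$. In the first case use move (a). In the second case use move (c) if $\lambda_1\ge\lambda_0$. So suppose that the second case holds and $\lambda_1<\lambda_0$.

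If $H_1$ is a single taxon, then $I_1\ge\theta^2$, so $h\ge I_3I_4$. Use move (a) at the other end of the edge.

Otherwise the stem of $H_1$ is an internal edge. Apply move (c) at that edge to the clade $H_3\cup H_4$, whose stem has length $\lambda_0>\lambda_1$. That clade has $I\le2\theta^2\max(I_3,I_4)$, and each child of $H_1$ has $I\le\theta_{H_1}^{-2}I_1$. Since $\theta\le\theta_{H_1}$,
$$\mathcal D\le2C\Lambda\,\theta^2\theta_{H_1}^{-4}I_1\max(I_3,I_4)\le2C\Lambda h.$$

*Part 2 and inequality (2).* At every edge, $\Gamma^2\ge(\min_iI_i)^2$. So $h\ge\iota^2$.

We claim that some edge has $I_1,I_2,I_3\le e^{4g}\iota$. Let $H$ be a clade that attains $\iota$. If $H$ has at most two taxa, then $\iota\ge e^{-4g}$, and any internal edge will do. Otherwise some child of $H$ has children $H_1,H_2$. Let $H_3$ be the other child of $H$. Passing to a child increases $I$ by a factor of at most $e^{2g}$, which proves the claim.

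At this edge $h\le I_1I_2\le e^{8g}\iota^2$, which completes (2). Move (b) there has $\mathcal D\le2C\Lambda e^{8g}\iota^2\le2C\Lambda e^{8g}h$, and all the new lengths lie in $[f/2,2g]$.

*Part 3.* At an edge that attains $h$, label the clades so that $I_1$ is the least. Then $I_1\le\sqrt h$. Move (b) has $\mathcal D\le2C\Lambda\sqrt h$, and all the new lengths are at least $f/2$. ∎
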